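\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\hp}{\hat\pi}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[2]{\left\lVert#1\right\rVert_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Leftover hashing is optimal among all extractors\\ once a single bit can leak}
\author{Claude}
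\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, the smallest trace-distance error with which a key can be extracted from a finite-dimensional classical--quantum source when the adversary may learn $\ell\geq1$ further bits of her choice. The optimisation is over all hash families, including those designed for the source. The answer is the bound of the measured smooth leftover hash lemma, with $\ell$ added to the key length. Regula and Cheng [arXiv:2611.33270] showed this bound to be tight for $4^*$-universal families; for arbitrary families it is not tight when $\ell=0$. If the leak must leave the adversary's quantum system undisturbed, our characterisation holds up to a factor of the order of the square root of the number of key and leaked bits. In both models, the optimal i.i.d.\ error exponent at key rate $R>0$ and leakage rate $r\geq0$ is the exponent of Dupuis evaluated at $R+r$. In particular, one leaked bit in the whole block makes that exponent optimal among all hash functions, at every rate. We also show that, without leakage, every hash family obeys a similar converse on some relabelling of the source, up to an explicit additive term.
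\end{abstract}

\tableofcontents

\section{Introduction}

Privacy amplification turns a string $X$, about which an adversary holds quantum information $E$, into a shorter key that is nearly uniform and independent of $E$. Security proofs for quantum key distribution carry out this step with 2-universal hashing, and bound its trace-distance error by the leftover hash lemma~\cite{Renner,TSSR,PR}. Dupuis~\cite{Dupuis} obtained from this approach the error exponent
\begin{equation}\label{eq:exponent}
  \mathsf{E}_\rho(R)\coloneqq\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}\Big(\widetilde H^\uparrow_\alpha(X|E)_\rho-R\Big)
\end{equation}
at key rate $R$, where $\widetilde H^\uparrow_\alpha$ is the sandwiched R\'enyi conditional entropy. Regula and Tomamichel~\cite{RT} then gave a stronger one-shot bound based on measured smooth entropies. Regula and Cheng~\cite{RC} rewrote it as a half-quadratic hypothesis testing problem and proved it tight, within a factor of 3, for every $4^*$-universal family. Concurrently, Cheng, Gao, Li, and Qiu~\cite{CGLQ} showed that~\eqref{eq:exponent} is the exact exponent of random binning.

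These converses show that the analysis of certain hash families cannot be improved. They leave open whether one should use a different family. The converse of~\cite{RT} does apply to all hash functions and gives the right second-order asymptotics, but it does not match~\eqref{eq:exponent}. Matching exponents for all hash functions are known under the purified distance and the relative entropy, above a critical rate~\cite{LYH}. Under the trace distance there is a real obstruction. Hayashi~\cite{Hayashi} showed that hash functions tailored to a known source can beat~\eqref{eq:exponent}, and at low rates so can some 2-universal families~\cite{RC,CGLQ}.

Such examples presuppose that the adversary's information is described exactly. A security proof normally asks for more: the key should remain secure when the adversary learns a few additional bits, of which only the number is known, or when one conditions on an event such as the protocol not aborting. Bounded leakage is a standard requirement in cryptography~\cite{DORS,AGV}, and the leftover hash lemma meets it automatically.

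We show that this requirement removes the obstruction. For every source there is a way to leak one bit after which no hash function improves on the leftover hash lemma by more than a constant factor. The closest antecedent that we know is the theorem of Radhakrishnan and Ta-Shma~\cite{RTS}, which says that every extractor with error $\ve$ loses $2\log(1/\ve)-O(1)$ bits on some source of given min-entropy. Our result is a counterpart that holds for each individual source, with quantum side information.

\subsection{Summary of results}

For a source $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$, the half-quadratic success probability of~\cite{RC} is
\begin{equation}\label{eq:pi}
  \hp_k(\rho)\coloneqq\max\Big\{\sum_x\Tr M_x\rho_x\;\Big|\;0\leq M_x\leq\id,\ \sum_xM_x^2\leq k\id\Big\}.
\end{equation}
The leftover hash lemma bounds the error of an $m$-valued key by $\hp_{m/4}(\rho)$. Let $\Delta^{(\ell)}(\rho,m)$ be the least error that any hash family can guarantee against an adversary who may process her system and then learn $\ell$ additional bits. Our main result (Proposition~\ref{prop:ach} and Theorem~\ref{thm:main}) is that, for all finite-dimensional sources, all $m\geq2$, and all $\ell\geq1$,
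\begin{equation}\label{eq:intro-main}
  \frac{1}{3000}\,\hp_{2^\ell m/4}(\rho)\;\leq\;\Delta^{(\ell)}(\rho,m)\;\leq\;2\,\hp_{2^\ell m/4}(\rho).
\end{equation}
Every $2^*$-universal family attains the upper bound. The lower bound is witnessed by a single randomised leak that defeats all functions at once. We have not optimised the constants.

A more restrictive model allows only \emph{passive} leaks, which append $\ell$ bits to the adversary's system and leave $\rho_{XE}$ unchanged. Theorem~\ref{thm:passive} shows that the lower bound still holds, with $3000$ replaced by $6000\sqrt{\ell+\log m}$. In both models it follows that
\begin{equation}
  \lim_{n\to\infty}-\frac1n\log\Delta^{(\ell_n)}\big(\rho^{\otimes n},\lceil2^{nR}\rceil\big)=\mathsf{E}_\rho(R+r)
\end{equation}
whenever $R>0$, $\ell_n\geq1$, and $\ell_n/n\to r<\infty$ (Corollary~\ref{cor:exponent}). The case $\ell_n=1$ identifies~\eqref{eq:exponent} as the exact reliability function of a task whose definition mentions no particular ensemble of hash functions.

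Finally, Theorem~\ref{thm:relabel} treats families that need not tolerate leakage but must work under every relabelling of the alphabet $\X$. Their error is at least $\frac1{14}\big(\hp_{m/4}(\rho)-\frac32\sqrt{m/|\X|}\big)$. We do not determine the optimal error when the source is known exactly and nothing leaks.

\section{Preliminaries}

\subsection{Sources and hashing error}

All Hilbert spaces are finite-dimensional, all alphabets are finite, and logarithms are to base~2. We write $\{A>t\}$ for a spectral projector and $\norm{\cdot}{p}$ for the Schatten norms. A Hermitian classical--quantum operator $\tau_{XE}$ is identified with the tuple $\tau=(\tau_x)_{x\in\X}$ of its blocks, and $\tau_E=\sum_x\tau_x$. A \emph{source} is a positive tuple with $\Tr\tau_E=1$.

For $f\colon\X\to\Z$ with $|\Z|=m\geq2$, the sets $f^{-1}(z)$ are called bins, and the error of $f$ is
\begin{equation}
  \Delta_f(\tau)\coloneqq\frac12\sum_{z}\norm{\tau^f_z-\frac{\tau_E}{m}}{1},\qquad \tau^f_z\coloneqq\sum_{x:f(x)=z}\tau_x .
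\end{equation}
A \emph{hash family} $\F$ is an arbitrary probability distribution over such functions, and its error is $\EE_{f\sim\F}\Delta_f(\tau)$. This covers every strong seeded extractor. The family is $2^*$-universal if $\Pr[f(x)=f(x')]=1/m$ for all $x\neq x'$.

The map $\Delta_f$ is a seminorm, and $\Delta_f(\tau)\leq\sum_x\norm{\tau_x}{1}$. The traces of the operators $\tau^f_z-\tau_E/m$ sum to zero, so for any projectors $P_z$ we have
\begin{equation}\label{eq:test}
  \sum_z\Tr P_z\tau^f_z\leq\Delta_f(\tau)+\frac1m\sum_z\Tr P_z\tau_E .
\end{equation}
For mutually orthogonal projectors $Q_j$ summing to $\id$, contractivity of the trace norm gives
\begin{equation}\label{eq:pinch}
  \Delta_f(\tau)\geq\sum_j\Delta_f(Q_j\tau Q_j),
\end{equation}
with equality when every $\tau_x$ is block diagonal. We use the definition~\eqref{eq:pi} for all positive tuples. Rescaling the test shows that
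\begin{equation}\label{eq:scale}
  \hp_k(\tau)\leq\hp_{ck}(\tau)\leq\sqrt c\,\hp_k(\tau)\qquad(c\geq1).
\end{equation}

\subsection{Earlier results that we use}

\begin{fact}[{Leftover hash lemma~\cite[Theorem~14]{RT}, in the form of~\cite[Lemma~8]{RC}}]\label{fact:lhl}
Every $2^*$-universal family satisfies $\EE_f\Delta_f(\tau)\leq\hp_{m/4}(\tau)$ for every positive tuple $\tau$.
\end{fact}

\begin{fact}[{Converse for random binning~\cite[Theorem~11]{RC}}]\label{fact:binning}
If $g\colon\X\to\Y$ is a uniformly random function and $|\Y|\geq2$, then $\EE_g\Delta_g(\tau)\geq\frac13\hp_{|\Y|/4}(\tau)$ for every positive tuple $\tau$.
\end{fact}

The statement in~\cite{RC} concerns normalised states with $|\X|\geq4$. These conditions are removed by rescaling and by adding symbols with $\tau_x=0$.

\begin{fact}[{Asymptotics~\cite[Lemma~10]{RC}}]\label{fact:exp}
For every source $\rho$ and every $R>0$, the quantity $-\frac1n\log\hp_{2^{nR}}(\rho^{\otimes n})$ converges to $\mathsf{E}_\rho(R)$.
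\end{fact}

\begin{fact}[{Dual Khintchine inequality~\cite[Lemma~2.13]{HM}}]\label{fact:lift}
Let $H_1,\ldots,H_d$ be Hermitian and let $\ve$ be uniform on $\{\pm1\}^d$. There are Hermitian operators $W(\ve)$ with $\EE[\ve_jW(\ve)]=H_j$ for all $j$ and $\norm{W(\ve)}{\infty}^2\leq3\,\big\|\sum_jH_j^2\big\|_\infty$ for all $\ve$.
\end{fact}

To obtain this form from~\cite{HM}, condition the function constructed there on the signs and take its Hermitian part.

\subsection{On leakage and optimality}

\begin{definition}
Let $\Y=\{0,1\}^\ell$. An \emph{$\ell$-bit leak} of a source $\rho$ is a state $\omega_{XE'Y}$, classical on $X$ and $Y$, whose marginal $\omega_{XE'}$ is obtained from $\rho_{XE}$ by a channel $\Lambda\colon E\to E'$. Equivalently, its \emph{branches} $\omega^y=(\omega^y_x)_x$ are positive tuples with
\begin{equation}
  \sum_{y\in\Y}\omega^y_x=\Lambda(\rho_x)\qquad\text{for all }x.
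\end{equation}
The leak is \emph{passive} if $E'=ES$, the register $S$ is classical in $\omega$, and $\omega_{XES}=\rho_{XE}\otimes\omega_S$.
\end{definition}

The adversary holds $E'Y$, so the error of $f$ is $\Delta_f(\omega)=\sum_y\Delta_f(\omega^y)$. The channel $\Lambda$ gives her no information by itself. It allows her to choose what to leak according to private coins or to a measurement of $E$. A passive leak uses only coins: it is a random choice among extensions $\omega_{XEY}$ of $\rho_{XE}$. If she chooses between two leaks at random and remembers the choice, the result is again a leak, passive if both were, and its error is the corresponding average. We call this a \emph{mixture}. A one-bit leak also counts as an $\ell$-bit leak.

The optimal error under leakage is
\begin{equation}
  \Delta^{(\ell)}(\rho,m)\coloneqq\inf_{\F}\,\sup_{\omega}\,\EE_{f\sim\F}\Delta_f(\omega),
\end{equation}
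where $\F$ ranges over all hash families and $\omega$ over all $\ell$-bit leaks of $\rho$. Restricting to passive leaks defines $\Delta^{(\ell)}_{\rm pas}(\rho,m)\leq\Delta^{(\ell)}(\rho,m)$. The family may depend on $\rho$. The leak may depend on the family but not on the sampled function, and the function takes only $X$ as input.

\section{Warm-up: One leaked bit and no side information}\label{sec:warmup}

The classical argument is short, and it explains why a half-quadratic test appears.

\begin{proposition}\label{prop:warmup}
Every probability distribution $p$ on $\X$ has, for each $m\geq2$, a passive one-bit leak $\omega$ such that $\Delta_f(\omega)\geq\frac1{16}\hp_{m/2}(p)$ for all $f\colon\X\to\Z$.
\end{proposition}

\begin{proof}
Let $M_x\in[0,1]$ be optimal, so that $\sum_xM_x^2\leq m/2$ and $T\coloneqq\sum_xM_xp_x=\hp_{m/2}(p)$. In the \emph{hash leak} $\omega^{\rm h}$, the adversary picks independent uniform signs $\ve_x$ and learns $\ve_X$. In the \emph{test leak} $\omega^{\rm t}$, she learns a bit that equals 1 with probability $M_X$.

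Given $f$, call a bin crowded if the sum of $M_x^2$ over it exceeds 1. At most $m/2$ bins are crowded. Let $T_{\rm c}$ be their contribution to $T$. Applying~\eqref{eq:test} to the branch $(M_xp_x)_x$ gives $\Delta_f(\omega^{\rm t})\geq T_{\rm c}-T/2$.

For the hash leak, subtracting the two branches gives $\Delta_f(\omega^{\rm h})\geq\EE\Delta_f((\ve_xp_x)_x)$. Average out the signs outside each bin and apply Khintchine's inequality. This yields
\begin{equation}
  \Delta_f(\omega^{\rm h})\geq\frac{1-1/m}{2}\sum_z\EE\Big|\sum_{f(x)=z}\ve_xp_x\Big|
  \geq\frac{1}{4\sqrt3}\sum_z\Big(\sum_{f(x)=z}p_x^2\Big)^{1/2}\geq\frac{T-T_{\rm c}}{4\sqrt3},
\end{equation}
where the last step is the Cauchy--Schwarz inequality in the uncrowded bins. Hence $T\leq8\sqrt3\,\Delta_f(\omega^{\rm h})+2\Delta_f(\omega^{\rm t})$. Since $8\sqrt3+2<16$, the mixture with weights proportional to these two coefficients proves the claim.
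\end{proof}

The hash leak is essentially the random-subset argument of~\cite{RTS}. It is not enough by itself, because a tailored function can put all the unusually likely symbols into a few bins and balance the remaining bins with other symbols. The test leak exposes exactly this arrangement.

\section{Privacy amplification with arbitrary hash functions}

Throughout this section, $\rho$ is a source, $m\geq2$ and $\ell\geq1$ are integers, and
\begin{equation}
  b\coloneqq2^\ell,\qquad\kappa\coloneqq\frac{bm}{4},\qquad\eta\coloneqq\frac{\kappa}{256}.
\end{equation}

\subsection{The leftover hash lemma under leakage}

\begin{proposition}\label{prop:ach}
For every $2^*$-universal family and every $\ell$-bit leak $\omega$ of $\rho$, it holds that $\EE_f\Delta_f(\omega)\leq2\,\hp_\kappa(\rho)$.
\end{proposition}

\begin{proof}
Apply Fact~\ref{fact:lhl} to each branch. This gives $\EE_f\Delta_f(\omega)\leq\sum_{x,y}\Tr M_{x,y}\,\omega^y_x$ for some operators $0\leq M_{x,y}\leq\id$ with $\sum_xM_{x,y}^2\leq\frac m4\id$ for each $y$. Put $S_x=(\sum_yM_{x,y}^2)^{1/2}$ and $N_x=S_x(\id+S_x)^{-1}$. The functions $\sqrt t$ and $t/(1+t)$ are operator monotone, so
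\begin{equation}
  N_x\geq M_{x,y}(\id+M_{x,y})^{-1}\geq\tfrac12M_{x,y}\qquad\text{for all }y.
\end{equation}
The error is therefore at most $2\sum_x\Tr\Lambda^\dagger(N_x)\rho_x$. We have $0\leq N_x\leq\id$ and $\sum_xN_x^2\leq\sum_xS_x^2\leq\kappa\id$. By Kadison's inequality $\Lambda^\dagger(N_x)^2\leq\Lambda^\dagger(N_x^2)$, the operators $\Lambda^\dagger(N_x)$ are feasible for $\hp_\kappa(\rho)$.
\end{proof}

\subsection{Tight one-shot converse for all hash functions}

\begin{theorem}\label{thm:main}
For every source $\rho$, every $m\geq2$, and every $\ell\geq1$, there is an $\ell$-bit leak $\omega$ of $\rho$ such that
\begin{equation}
  \min_{f\colon\X\to\Z}\Delta_f(\omega)\geq\frac1{3000}\,\hp_{2^\ell m/4}(\rho).
\end{equation}
Together with Proposition~\ref{prop:ach}, this proves~\eqref{eq:intro-main}.
\end{theorem}

\begin{remark}[Proof idea]
The test leak of Section~\ref{sec:warmup} has no direct quantum analogue. If $M_x$ does not commute with $\rho_x$, then neither $M_x\rho_x$ nor $M_x^{1/2}\rho_xM_x^{1/2}$ need lie between $0$ and $\rho_x$. We therefore cut $E$ into layers, and in each layer we use a test that is a function of the compressed source. Pinching along a geometric grid of eigenvalues is a standard device~\cite{TH}, but it normally costs a factor equal to the number of layers. We choose the layers greedily, in the spirit of the stopping projections of Cuculescu~\cite{Cuc}, and lose only a constant. Crowded bins are then replaced by crowded subspaces, one for each bin. What lies outside these subspaces is handled by Fact~\ref{fact:binning}, applied to the adversary's hash function within each bin of $f$.
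\end{remark}

We restrict $E$ to the support of $\rho_E$, so that $\rho_E>0$. For $s>0$ and $u\geq0$, define
\begin{equation}
  \phi_s(u)\coloneqq\max_{0\leq v\leq1}\,(uv-sv^2).
\end{equation}
The maximum is attained at $v=\min\{1,u/2s\}$. For every operator $A\geq0$,
\begin{equation}\label{eq:young}
  \Tr\phi_s(A)=\max_{0\leq M\leq\id}\big(\Tr AM-s\Tr M^2\big),
\end{equation}
because deleting the off-diagonal entries of $M$ in an eigenbasis of $A$ preserves $\Tr AM$ and does not increase $\Tr M^2$. Replacing $v$ by $vt/s$ shows that
\begin{equation}\label{eq:phiscale}
  \phi_t\leq\frac st\,\phi_s\qquad(0<t\leq s).
\end{equation}
For a projector $P$, let $\Phi_s(P)\coloneqq\sum_x\Tr\phi_s(P\rho_xP)$. Taking direct sums of tests in~\eqref{eq:young} gives $\Phi_s(P+P')\geq\Phi_s(P)+\Phi_s(P')$ when $P$ and $P'$ are orthogonal.

\begin{lemma}[Layer decomposition]\label{lem:layers}
Let $s_j=4^{-j}$ for $j\in\mathbb{Z}$. There are mutually orthogonal projectors $Q_j$ summing to $\id$ such that, for every $j$,
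\begin{align}
  \Phi_{s_j}(Q_j)&\geq\eta s_j\Tr Q_j,\label{eq:heavy}\\
  \Phi_{4s_j}(P)&\leq4\eta s_j\Tr P\qquad\text{for all projectors }P\leq Q_j.\label{eq:light}
\end{align}
\end{lemma}

\begin{proof}
Call a projector $P$ $j$-heavy if $\Phi_{s_j}(P)\geq\eta s_j\Tr P$. The zero projector is always heavy. Choose $j_0$ with $\eta s_{j_0}>1$ and put $Q_j=0$ for $j\leq j_0$. Since $\Phi_s(P)\leq1$, no nonzero projector is $j_0$-heavy.

For $j=j_0+1,j_0+2,\ldots$, let $Q_j$ have maximal rank among the $j$-heavy projectors orthogonal to all earlier $Q_i$. By superadditivity, no nonzero projector orthogonal to $\sum_{i\leq j}Q_i$ is $j$-heavy. This gives~\eqref{eq:light} for the index $j+1$, since $4s_{j+1}=s_j$.

Taking $M=P$ in~\eqref{eq:young} gives $\Phi_s(P)\geq(\lambda_{\min}(\rho_E)-|\X|s)\Tr P$. For large $j$ every projector is therefore $j$-heavy, and the construction exhausts $E$.
\end{proof}

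Fix such a decomposition and define, by functional calculus,
\begin{equation}
  A_{j,x}\coloneqq Q_j\rho_xQ_j,\qquad M_{j,x}\coloneqq\min\Big\{1,\frac{A_{j,x}}{2s_j}\Big\},\qquad R_{j,x}\coloneqq A_{j,x}M_{j,x}.
\end{equation}
Write $R_j=(R_{j,x})_x$, $T_j=\sum_x\Tr R_{j,x}$, and $T=\sum_jT_j$. Comparing eigenvalues, and using~\eqref{eq:heavy} with $\Phi_{s_j}(Q_j)\leq T_j$, we get
\begin{equation}\label{eq:basic}
  2s_jM_{j,x}^2\leq R_{j,x}\leq A_{j,x},\qquad\eta s_j\Tr Q_j\leq T_j .
\end{equation}
The quantity $T$ depends only on the diagonal blocks of the source. It nevertheless controls $\hp_\kappa(\rho)$.

\begin{lemma}[Pinching costs a constant]\label{lem:pinching}
It holds that $\hp_\kappa(\rho)\leq102\,T$.
\end{lemma}

\begin{proof}
Let $(N_x)_x$ be feasible for $\hp_\kappa(\rho)$ and put $\sigma=\sum_js_jQ_j$. Fix $x$, and define
\begin{equation}
  \Pi=\sum_j\{A_{j,x}>2s_j\},\qquad B=(\id-\Pi)\rho_x(\id-\Pi),\qquad c_j=\frac{\norm{B_{jj}}{2}}{\sqrt{s_j}},
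\end{equation}
where $B_{ij}=Q_iBQ_j$. The projector $\Pi$ commutes with every $Q_j$. Separating the eigenvalues of $A_{j,x}$ at $2s_j$ therefore gives
\begin{equation}\label{eq:split}
  \sum_j\Tr R_{j,x}=\Tr\Pi\rho_x+\frac12\sum_jc_j^2 .
\end{equation}
Since $\rho_x\leq2\,\Pi\rho_x\Pi+2B$ and $0\leq N_x\leq\id$, we have $\Tr N_x\rho_x\leq2\Tr\Pi\rho_x+2\Tr N_xB$. The arithmetic--geometric mean inequality, applied block by block, gives
\begin{equation}
\begin{aligned}
  2\Tr N_xB&\leq\sum_{i,j}\Big(\frac{s_i+s_j}{10}\norm{Q_iN_xQ_j}{2}^2+\frac{10}{s_i+s_j}\norm{B_{ij}}{2}^2\Big)\\
  &=\frac15\Tr N_x^2\sigma+5\sum_{i,j}\frac{2\norm{B_{ij}}{2}^2}{s_i+s_j}.
\end{aligned}
\end{equation}
Because $B\geq0$,
\begin{equation}
  \norm{B_{ij}}{2}^2=\Tr\big[(B^{1/2}Q_iB^{1/2})(B^{1/2}Q_jB^{1/2})\big]\leq\norm{B_{ii}}{2}\norm{B_{jj}}{2}=\sqrt{s_is_j}\,c_ic_j .
\end{equation}
The symmetric matrix with entries $2\sqrt{s_is_j}/(s_i+s_j)\leq\min\{1,2^{1-|i-j|}\}$ has row sums at most 5, and hence norm at most 5. With~\eqref{eq:split}, we obtain
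\begin{equation}
  \Tr N_x\rho_x\leq\frac15\Tr N_x^2\sigma+2\Tr\Pi\rho_x+25\sum_jc_j^2\leq\frac15\Tr N_x^2\sigma+50\sum_j\Tr R_{j,x}.
\end{equation}
Sum over $x$. By~\eqref{eq:basic}, $\sum_x\Tr N_x^2\sigma\leq256\,\eta\Tr\sigma\leq256\,T$, and $256/5+50<102$.
\end{proof}

The next lemma is the quantum form of the dichotomy between crowded and uncrowded bins. We write $\rho^{[z]}=(\rho_x)_{x\in f^{-1}(z)}$ for the part of the source that lies in the bin $z$.

\begin{lemma}[Crowded subspaces]\label{lem:dichotomy}
For every function $f\colon\X\to\Z$,
\begin{equation}
  T\leq2\sum_z\hp_{b/4}\big(\rho^{[z]}\big)+4\sum_j\Delta_f(R_j).
\end{equation}
\end{lemma}

\begin{proof}
Fix a layer $j$, and omit this index from $Q$, $s$, $A_x$, $M_x$, and $R_x$. Define
\begin{equation}
  P_z\coloneqq\Big\{\sum_{x:f(x)=z}M_x^2>\frac b4\Big\}\leq Q,\qquad N_{j,x}\coloneqq(Q-P_{f(x)})\,M_x\,(Q-P_{f(x)}).
\end{equation}
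By~\eqref{eq:basic}, the crowded subspaces have total dimension
\begin{equation}\label{eq:rank}
  \sum_z\Tr P_z\leq\frac4b\sum_x\Tr M_x^2\leq\frac{2T_j}{bs}.
\end{equation}
For $f(x)=z$ we have $N_{j,x}^2\leq(Q-P_z)M_x^2(Q-P_z)$, and so
\begin{equation}\label{eq:feasible}
  0\leq N_{j,x}\leq Q,\qquad\sum_{x:f(x)=z}N_{j,x}^2\leq\frac b4\,Q .
\end{equation}
Moreover, $M_x=N_{j,x}+P_zM_x+M_xP_z-P_zM_xP_z$. Multiply by $A_x$ and take the trace. Since $M_xA_x=A_xM_x=R_x$ and $\Tr P_zM_xP_zA_x\geq0$, this gives $\Tr R_x\leq\Tr N_{j,x}\rho_x+2\Tr P_zR_x$. Summing over $x$ and using~\eqref{eq:test},
\begin{equation}\label{eq:almost}
  T_j\leq\sum_x\Tr N_{j,x}\rho_x+2\Delta_f(R_j)+\frac2m\sum_z\Tr P_zR_E,\qquad R_E=\sum_xR_x .
\end{equation}

To bound the last term, let $P\leq Q$ be any projector. The operators $A_x^{1/2}PA_x^{1/2}$ and $P\rho_xP$ have the same nonzero eigenvalues. Hence~\eqref{eq:young} gives
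\begin{equation}
  \Tr PR_x=\Tr\big[A_x^{1/2}PA_x^{1/2}M_x\big]\leq\Tr\phi_{s/4}(P\rho_xP)+\frac s4\Tr M_x^2 .
\end{equation}
Sum over $x$ and apply~\eqref{eq:phiscale}, \eqref{eq:basic}, and~\eqref{eq:light} to get
\begin{equation}
  \Tr PR_E\leq16\,\Phi_{4s}(P)+\frac{T_j}8\leq64\,\eta s\Tr P+\frac{T_j}8 .
\end{equation}
By~\eqref{eq:rank} and $\eta=bm/1024$, it follows that
\begin{equation}
  \frac1m\sum_z\Tr P_zR_E\leq\frac{128\,\eta}{bm}\,T_j+\frac{T_j}8=\frac{T_j}4 .
\end{equation}
Thus~\eqref{eq:almost} yields $T_j\leq2\sum_x\Tr N_{j,x}\rho_x+4\Delta_f(R_j)$. Now sum over $j$. The layers are orthogonal, so by~\eqref{eq:feasible} the operators $\sum_jN_{j,x}$ with $f(x)=z$ are feasible for $\hp_{b/4}(\rho^{[z]})$.
\end{proof}

Let $\omega^{\rm h}$ be the passive leak in which the adversary picks a uniformly random function $g\colon\X\to\Y$ and learns $Y=g(X)$.

\begin{lemma}[Exchanging the key and the leak]\label{lem:swap}
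For every function $f\colon\X\to\Z$,
\begin{equation}
  \sum_z\hp_{b/4}\big(\rho^{[z]}\big)\leq12\,\Delta_f(\omega^{\rm h}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_{yz}$ be the sum of $\rho_x$ over all $x$ with $g(x)=y$ and $f(x)=z$. Put $D_{yz}=\rho_{yz}-\frac1m\sum_{z'}\rho_{yz'}$, so that $\Delta_f(\omega^{\rm h})=\frac12\sum_{y,z}\EE\norm{D_{yz}}{1}$. The restrictions $g_z$ of $g$ to the bins of $f$ are independent, and therefore
\begin{equation}
  \EE[D_{yz}\,|\,g_z]-\EE D_{yz}=\Big(1-\frac1m\Big)\Big(\rho_{yz}-\frac{\rho^f_z}{b}\Big).
\end{equation}
By convexity, the left-hand side has expected trace norm at most $2\EE\norm{D_{yz}}{1}$. Since $1-1/m\geq1/2$, we get $\sum_z\EE\Delta_{g_z}(\rho^{[z]})\leq4\,\Delta_f(\omega^{\rm h})$. Apply Fact~\ref{fact:binning} in each bin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:dichotomy} and~\ref{lem:swap} give, for every $f$,
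\begin{equation}\label{eq:master}
  T\leq24\,\Delta_f(\omega^{\rm h})+4\sum_j\Delta_f(R_j).
\end{equation}
Let $\omega^{\rm t}$ be the one-bit leak with channel $\Lambda(\cdot)=\sum_jQ_j(\cdot)Q_j$ and branches $\sum_jR_{j,x}$ and $\sum_j(A_{j,x}-R_{j,x})$. Both branches are positive by~\eqref{eq:basic}. The first one alone gives $\Delta_f(\omega^{\rm t})\geq\sum_j\Delta_f(R_j)$.

Let $\omega$ be the mixture of $\omega^{\rm h}$ and $\omega^{\rm t}$ with weights $6/7$ and $1/7$. It does not depend on $f$. By~\eqref{eq:master} and Lemma~\ref{lem:pinching}, $\Delta_f(\omega)\geq T/28\geq\hp_\kappa(\rho)/2856$.
\end{proof}

\subsection{Leaks that do not disturb the source}

In the test leak $\omega^{\rm t}$, the adversary measures the layer and chooses her question accordingly. We now remove this measurement. The cost is independent of the dimension of $E$.

\begin{theorem}\label{thm:passive}
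For every source $\rho$, every $m\geq2$, and every $\ell\geq1$, there is a passive $\ell$-bit leak $\omega$ of $\rho$ such that
\begin{equation}
  \min_{f\colon\X\to\Z}\Delta_f(\omega)\geq\frac{\hp_{2^\ell m/4}(\rho)}{6000\sqrt{\ell+\log m}} .
\end{equation}
\end{theorem}

A passive leak has to put its questions to all layers at once. The following lemma makes the questions for distant layers almost orthogonal, in the sense of the Cotlar--Stein lemma, by discarding a small part of each.

\begin{lemma}[Almost orthogonal truncation]\label{lem:trunc}
Let $0\leq\beta_j\leq\id$ for $j\in\mathbb{Z}$, with only finitely many $\beta_j$ nonzero, and let $L\geq1$ be an integer. There are operators $0\leq\gamma_j\leq\beta_j$ such that
\begin{equation}
  \sum_j\gamma_j\leq3L\,\id,\qquad\Tr(\beta_j-\gamma_j)\leq\sum_{t\geq1}16^t\Tr\beta_{j-tL}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $K_j$ be the span of the ranges of the projectors $\{\beta_{j-tL}>4^{-t}\}$ for $t\geq1$. Then $\dim K_j\leq\sum_{t\geq1}16^t\Tr\beta_{j-tL}^2$. Let $\Gamma_j$ project onto the orthogonal complement of $\beta_j^{1/2}K_j$, and put $C_j=\beta_j^{1/2}\Gamma_j$ and $\gamma_j=C_jC_j^\dagger$. The operator $\beta_j-\gamma_j=\beta_j^{1/2}(\id-\Gamma_j)\beta_j^{1/2}$ is positive and has trace at most $\dim K_j$.

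The range of $C_j$ is orthogonal to $K_j$, so $\|C_{j-tL}^\dagger C_j\|_\infty\leq\|\beta_{j-tL}^{1/2}C_j\|_\infty\leq2^{-t}$. Restrict the indices to one residue class modulo $L$. The block matrix $(C_i^\dagger C_j)_{i,j}$ then has norm at most $1+2\sum_{t\geq1}2^{-t}=3$, and this equals the norm of $\sum_jC_jC_j^\dagger$. Adding the $L$ classes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Define $\beta_{j,x}=\min\{1,\rho_x^{1/2}Q_j\rho_x^{1/2}/2s_j\}$. The singular value decomposition of $Q_j\rho_x^{1/2}$ shows that
\begin{equation}
  Q_j\rho_x^{1/2}\beta_{j,x}\,\rho_x^{1/2}Q_j=R_{j,x},\qquad\Tr\beta_{j,x}^2=\Tr M_{j,x}^2 .
\end{equation}
Let $L=4+\lceil\frac12\log(bm)\rceil$. Since $bm\geq4$, we have $5\leq L\leq3\log(bm)$. For each $x$, apply Lemma~\ref{lem:trunc} to $(\beta_{j,x})_j$ to obtain $(\gamma_{j,x})_j$, and set
\begin{equation}
  R'_{j,x}\coloneqq Q_j\rho_x^{1/2}\gamma_{j,x}\,\rho_x^{1/2}Q_j\leq R_{j,x}.
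\end{equation}

We first check that little has been discarded. Applying~\eqref{eq:light} to a top eigenvector of $A_{j,x}$, and using $\phi_s(u)\geq u-s$, gives
\begin{equation}
  \big\|\rho_x^{1/2}Q_j\rho_x^{1/2}\big\|_\infty=\norm{A_{j,x}}{\infty}\leq4(\eta+1)s_j .
\end{equation}
Also, $s_j=4^{-tL}s_{j-tL}$, and $\sum_{j,x}s_j\Tr\beta_{j,x}^2\leq T/2$ by~\eqref{eq:basic}. Therefore
\begin{equation}
\begin{aligned}
  \sum_{j,x}\Tr(R_{j,x}-R'_{j,x})&\leq4(\eta+1)\sum_{t\geq1}16^t\sum_{j,x}s_j\Tr\beta_{j-tL,x}^2\\
  &\leq2(\eta+1)\,T\sum_{t\geq1}\big(16\cdot4^{-L}\big)^t\leq\frac{T}{20}.
\end{aligned}
\end{equation}
For the last step, note that $\eta+1\leq bm/3$ and $16\cdot4^{-L}\leq1/(16bm)$, so that the series is at most $1/(15bm)$. It follows that $\sum_j\Delta_f(R_j)\leq\sum_j\Delta_f(R'_j)+T/20$, and~\eqref{eq:master} becomes
\begin{equation}\label{eq:master2}
  T\leq30\,\Delta_f(\omega^{\rm h})+5\sum_j\Delta_f(R'_j).
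\end{equation}

Next, attach an independent uniform sign $\ve_j$ to each nonzero layer. Since $\sum_j\gamma_{j,x}^2\leq\sum_j\gamma_{j,x}\leq3L\,\id$, Fact~\ref{fact:lift} provides Hermitian operators $W_x(\ve)$ with
\begin{equation}
  \norm{W_x(\ve)}{\infty}\leq1,\qquad\EE[\ve_jW_x(\ve)]=\frac{\gamma_{j,x}}{3\sqrt L}.
\end{equation}
Let $\omega^{\rm p}$ be the passive one-bit leak with $S=\ve$ and branches $\frac12\rho_x^{1/2}(\id\pm W_x(\ve))\rho_x^{1/2}$. The difference of its branches is the tuple $V(\ve)=(\rho_x^{1/2}W_x(\ve)\rho_x^{1/2})_x$. By the triangle inequality, \eqref{eq:pinch}, and convexity,
\begin{equation}
  \Delta_f(\omega^{\rm p})\geq\EE\Delta_f\big(V(\ve)\big)\geq\sum_j\EE\Delta_f\big(\ve_jQ_jV(\ve)Q_j\big)\geq\frac1{3\sqrt L}\sum_j\Delta_f(R'_j).
\end{equation}
Let $\omega$ be the equal mixture of $\omega^{\rm h}$ and $\omega^{\rm p}$. Since $30\leq15\sqrt L$, the bound~\eqref{eq:master2} gives $T\leq30\sqrt L\,\Delta_f(\omega)$. The theorem follows from Lemma~\ref{lem:pinching}, because $102\cdot30\sqrt3<6000$.
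\end{proof}

\begin{remark}
If $E$ is classical, the square-root factor is unnecessary. Both $\hp_\kappa$ and $\Delta_f$ are then sums over the values of $E$. Applying the construction of Theorem~\ref{thm:main} to each value separately makes the pinching trivial, so the leak is passive. If instead every $\rho_x$ has rank one, each branch of a passive leak is proportional to $\rho_x$. The leak of Theorem~\ref{thm:passive} is then a randomised function of $X$ alone.
\end{remark}

\subsection{Error exponent and security under aborts}

\begin{corollary}\label{cor:exponent}
Let $\rho$ be a source. Let $m_n\geq2$ and $\ell_n\geq1$ be integers with $\frac1n\log m_n\to R\in(0,\infty)$ and $\ell_n/n\to r\in[0,\infty)$. Then
\begin{equation}
  \lim_{n\to\infty}-\frac1n\log\Delta^{(\ell_n)}(\rho^{\otimes n},m_n)=\lim_{n\to\infty}-\frac1n\log\Delta^{(\ell_n)}_{\rm pas}(\rho^{\otimes n},m_n)=\mathsf{E}_\rho(R+r).
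\end{equation}
Every sequence of $2^*$-universal families attains this exponent.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:ach} and Theorem~\ref{thm:passive}, all the errors concerned lie within a factor $O(\sqrt n)$ of $\hp_{\kappa_n}(\rho^{\otimes n})$, where $\kappa_n=2^{n(R+r)+o(n)}$. Now use~\eqref{eq:scale} and Fact~\ref{fact:exp}.
\end{proof}

The condition $\ell_n\geq1$ cannot be dropped. A uniform source without side information has error zero whenever $m$ divides $|\X|$. For a general source without side information, tailored functions achieve the exponent $\sup_{\alpha\in(1,2]}(\alpha-1)(H_\alpha(X)-R)$~\cite{Hayashi}, which exceeds $\mathsf{E}_\rho(R)$ whenever the latter is positive. One bit of leakage eliminates this gain.

The result can also be stated without a leakage register. When a protocol may abort, its error is evaluated on the subnormalised state $\tau$ in which it did not abort. This state satisfies $0\leq\tau_x\leq\rho_x$ for all $x$, which we write as $0\leq\tau\leq\rho$.

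\begin{corollary}\label{cor:abort}
For every source $\rho$ and every $m\geq2$,
\begin{equation}
  \frac{\hp_{m/4}(\rho)}{12000\sqrt{1+\log m}}\;\leq\;\inf_{\F}\,\sup_{0\leq\tau\leq\rho}\,\EE_{f\sim\F}\Delta_f(\tau)\;\leq\;\hp_{m/4}(\rho).
\end{equation}
\end{corollary}

\begin{proof}
The upper bound follows from Fact~\ref{fact:lhl} and $\hp_{m/4}(\tau)\leq\hp_{m/4}(\rho)$. For the lower bound, take $\ell=1$ in Theorem~\ref{thm:passive} and average over $f\sim\F$. For some value of $S$ the error is at least its mean, and one of the two branches contributes at least half of it. Let $\tau$ be that branch, and use $\hp_{m/2}\geq\hp_{m/4}$.
\end{proof}

\section{Source-independent hashing without leakage}

A different robustness requirement is that the hash family should not depend on how the symbols of $\X$ are labelled. The error of $f$ on a relabelled source is $\Delta_{f\circ\nu}(\rho)$ for a permutation $\nu$ of $\X$. In this setting a converse for all families follows more directly from Fact~\ref{fact:binning}, by comparing bins of fixed size with bins of random size.

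\begin{theorem}\label{thm:relabel}
Let $\rho$ be a source, let $m\geq2$, and let $\nu$ be a uniformly random permutation of $\X$. Every function $f\colon\X\to\Z$ satisfies
\begin{equation}\label{eq:relabel}
  \EE_\nu\Delta_{f\circ\nu}(\rho)\geq\frac1{14}\bigg(\hp_{m/4}(\rho)-\frac32\sqrt{\frac m{|\X|}}\bigg).
\end{equation}
Consequently, if $0<R<H(X|E)_\rho<\log|\X|$, the optimal error exponent over all hash families of rate $R$, in the worst case over permutations of $\X^n$ applied to $\rho^{\otimes n}$, is $\mathsf{E}_\rho(R)$.
\end{theorem}

\begin{proof}
Write $d=|\X|$, $t_z=|f^{-1}(z)|$, $q_z=t_z/d$, and $v=\frac12\sum_z|q_z-1/m|$. Let $\overline\Delta$ be the left-hand side of~\eqref{eq:relabel}. Define
\begin{equation}
  u(t)=\EE\Big\|\sum_{x\in J_t}\Big(\rho_x-\frac{\rho_E}d\Big)\Big\|_1,\qquad U(q)=\EE\Big\|\sum_x(\delta_x-q)\rho_x\Big\|_1,
\end{equation}
where $J_t$ is a uniformly random $t$-element subset of $\X$ and the $\delta_x$ are independent Bernoulli variables of mean $q$. Convexity gives $v\leq\overline\Delta$. The triangle inequality then gives $\sum_zu(t_z)\leq2\overline\Delta+2v\leq4\overline\Delta$.

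Taking a random subsample and applying Jensen's inequality shows that $u(t)/t$ and $U(q)/q$ are nonincreasing. Passing to complements gives $u(t)=u(d-t)$ and $U(q)=U(1-q)$. These two properties imply
\begin{equation}\label{eq:compare}
  u(t')\leq\Big(\frac{t'}t+\frac{d-t'}{d-t}\Big)u(t)\quad(0<t<d),\qquad U(q)\geq\big(1-|mq-1|\big)_+\,U(1/m).
\end{equation}
Condition on $t'=\sum_x\delta_x$, which for $q=q_z$ has mean $t_z$ and variance at most $t_z$. The first bound in~\eqref{eq:compare} gives $U(q_z)\leq2u(t_z)+\sqrt{q_z/d}$. This also holds when $t_z\in\{0,d\}$, since $U(q_z)=0$ in that case. Hence
\begin{equation}
  \sum_zU(q_z)\leq8\overline\Delta+\sqrt{m/d}.
\end{equation}
Fact~\ref{fact:binning} says that $mU(1/m)\geq\frac23\hp_{m/4}(\rho)$. The second bound in~\eqref{eq:compare}, together with $\hp_{m/4}(\rho)\leq1$, therefore gives
\begin{equation}
  \sum_zU(q_z)\geq\frac23(1-2v)\,\hp_{m/4}(\rho)\geq\frac23\hp_{m/4}(\rho)-\frac43\overline\Delta .
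\end{equation}
Combining the last two displays proves~\eqref{eq:relabel}.

For the exponent, note that $\mathsf{E}_\rho(R)\leq\frac12(H(X|E)_\rho-R)<\frac12(\log|\X|-R)$. By Fact~\ref{fact:exp}, the subtracted term in~\eqref{eq:relabel} is exponentially smaller than the first. Achievability follows from Fact~\ref{fact:lhl}, because $\hp_k$ is invariant under relabelling.
\end{proof}

\section{Discussion}

The half-quadratic success probability arose in~\cite{RT,RC} from the analysis of universal hashing. Our results give it a meaning that does not depend on the choice of hash family: up to a constant, it is the optimal error of privacy amplification with bounded leakage. For every finite-dimensional source, no extractor can improve on $2^*$-universal hashing by more than a constant factor while tolerating an arbitrary one-bit leak. Since the comparison is one-shot, it applies to subexponential prefactors as well as to exponents.

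The converse concerns worst-case leaks. In general the test leak depends on a system that purifies the source, and not only on $X$. A protocol whose leakage is known exactly may therefore still benefit from a specially designed hash function. Any proof of such a benefit must use more about the leak than its length.

Three questions remain open. We do not know whether an unbounded factor is needed in Theorem~\ref{thm:passive} for quantum side information. We do not know whether leaks that depend on $X$ alone force the exponent $\mathsf{E}_\rho$ for all i.i.d.\ sources, as they do when the conditional states are pure. Finally, our arguments do not determine the optimal trace-distance exponent at $\ell=0$ for an exactly known source with side information.

\begin{thebibliography}{99}

\bibitem{Renner} R.~Renner, \emph{Security of quantum key distribution}, PhD thesis, ETH Zurich (2005), arXiv:quant-ph/0512258.

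\bibitem{TSSR} M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, \emph{Leftover hashing against quantum side information}, IEEE Trans.\ Inf.\ Theory \textbf{57}, 5524 (2011).

\bibitem{PR} C.~Portmann and R.~Renner, \emph{Security in quantum cryptography}, Rev.\ Mod.\ Phys.\ \textbf{94}, 025008 (2022).

\bibitem{Dupuis} F.~Dupuis, \emph{Privacy amplification and decoupling without smoothing}, IEEE Trans.\ Inf.\ Theory \textbf{69}, 7784 (2023).

\bibitem{RT} B.~Regula and M.~Tomamichel, \emph{Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification}, arXiv:2603.04493 (2026).

\bibitem{RC} B.~Regula and H.-C.~Cheng, \emph{Sharp one-shot bounds and optimal exponents of universal randomness extraction}, arXiv:2611.33270 (2026).

\bibitem{CGLQ} H.-C.~Cheng, L.~Gao, S.-B.~Li, and H.~Qiu, \emph{Exponential analysis for trace-distance errors in quantum information theory}, arXiv:2611.34468 (2026).

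\bibitem{LYH} K.~Li, Y.~Yao, and M.~Hayashi, \emph{Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification}, IEEE Trans.\ Inf.\ Theory \textbf{69}, 1680 (2023).

\bibitem{Hayashi} M.~Hayashi, \emph{Tight exponential analysis of universally composable privacy amplification and its applications}, IEEE Trans.\ Inf.\ Theory \textbf{59}, 7728 (2013).

\bibitem{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, \emph{Fuzzy extractors: How to generate strong keys from biometrics and other noisy data}, SIAM J.\ Comput.\ \textbf{38}, 97 (2008).

\bibitem{AGV} A.~Akavia, S.~Goldwasser, and V.~Vaikuntanathan, \emph{Simultaneous hardcore bits and cryptography against memory attacks}, in Theory of Cryptography (TCC 2009), p.~474.

\bibitem{RTS} J.~Radhakrishnan and A.~Ta-Shma, \emph{Bounds for dispersers, extractors, and depth-two superconcentrators}, SIAM J.\ Discrete Math.\ \textbf{13}, 2 (2000).

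\bibitem{HM} U.~Haagerup and M.~Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J.\ Funct.\ Anal.\ \textbf{250}, 588 (2007), arXiv:math/0611160.

\bibitem{TH} M.~Tomamichel and M.~Hayashi, \emph{A hierarchy of information quantities for finite block length analysis of quantum tasks}, IEEE Trans.\ Inf.\ Theory \textbf{59}, 7693 (2013).

\bibitem{Cuc} I.~Cuculescu, \emph{Martingales on von Neumann algebras}, J.\ Multivariate Anal.\ \textbf{1}, 17 (1971).

\end{thebibliography}

\end{document}
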